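# How close can a rational-model Gauss–Newton step come to exact line search?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Gauss–Newton-like method of Wang and Wang is built on a rational model with a free vector $a_k$, whose best choice they left open. We compare this model with exact line search near a root of a smooth system in $n\ge2$ unknowns, where the Jacobian has full column rank. The measure is the worst-case constant of one quadratically convergent step in the residual norm. We prove that the best fixed vector is within the factor $\sqrt{2-2/n}$ of exact line search, and that this factor is attained in every dimension. We then give an explicit $a_k$ that needs no extra evaluations and is within the factor $\sqrt{31}/2$, up to higher-order terms. The bound on its excess over the line search minimum has the constant $27/4$. No step-length rule based on function and Jacobian values at the last two iterates has a smaller constant uniformly over the same class of systems.

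**Key words:** Rational approximation model, Gauss–Newton method, exact line search, error constant, Jung's theorem

## 1. Introduction

This paper is about the local solution of

$$F(x)=0, \tag{1.1}$$

where $F:\Omega\subset\mathbb R^n\to\mathbb R^m$, $m\ge n$, has a Lipschitz continuous second derivative and its Jacobian $J$ has full column rank at a root $x_*$. We write $\|\cdot\|$ for the 2-norm, $J^+=(J^TJ)^{-1}J^T$, $F_k=F(x_k)$ and $J_k=J(x_k)$.

The classical Gauss–Newton method moves from $x$ by $d(x)=-J(x)^+F(x)$, and this step has been adjusted in many ways. In [7], it was combined with a line search. In [5], damping factors were predicted from estimates of Lipschitz constants. In [11], a correction using a directional second derivative was studied. Linear fractional changes of variables were brought into optimization in [4]. In [10], a Newton-like method for square systems was derived from the rational model

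$$R_k(x)=F_k+\frac{J_k(x-x_k)}{1+a_k^T(x-x_k)}. \tag{1.2}$$

In [13], Wang and Wang minimized $\|R_k\|$ and obtained

$$x_{k+1}=x_k-\left(J_k^TJ_k+J_k^TF_ka_k^T\right)^{-1}J_k^TF_k. \tag{1.3}$$

Their method, called NGNL, takes $a_0=0$ and

$$a_k=\frac{y^T(y-J_ks)}{y^Ty}\,\frac{s}{s^Ts},\qquad s=x_k-x_{k-1},\quad y=F_k-F_{k-1}. \tag{1.4}$$

Quadratic convergence was proved in [10] and [13]. The estimate in [13] shows no gain over the classical method, and the search for the best $a_k$ is left there as an open problem.

The matrix in (1.3) equals $J_k^TJ_k(I-d_ka_k^T)$, where $d_k=d(x_k)$. It is therefore invertible when $a_k^Td_k\ne1$, and

$$x_{k+1}=x_k+\frac{d_k}{1-a_k^Td_k}. \tag{1.5}$$

So the rational model predicts a step length, and the natural benchmark is exact line search,

$$\varphi(x)=\min_{0\le t\le2}\|F(x+td(x))\|.$$

We ask how much is lost by using the rational model in place of the line search. To measure the loss, define the one-step error constants

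$$\alpha(a)=\limsup_{x\to x_*}\frac{\left\|F\left(x+\dfrac{d(x)}{1-a^Td(x)}\right)\right\|}{\|F(x)\|^2},\qquad 
\beta=\limsup_{x\to x_*}\frac{\varphi(x)}{\|F(x)\|^2}. \tag{1.6}$$

The classical constant $\alpha(0)$ can exceed $\beta$ by an arbitrarily large factor (Example 4.2). A line search adapts to each direction of approach to $x_*$, whereas one vector $a$ must serve all directions. Nevertheless, for $n\ge2$ we prove the sharp inequality

$$\beta\le\min_{a\in\mathbb R^n}\alpha(a)\le\sqrt{2-\frac2n}\;\beta. \tag{1.7}$$

The minimizing vector depends on $F''(x_*)$, which is unknown. We therefore also give a computable $a_k$ for which, from a start near $x_*$ and for every $k\ge1$,

$$\|F_{k+1}\|^2-\varphi(x_k)^2\le\left(\tfrac{27}{4}\beta^2+O(\|F_{k-1}\|)\right)\|F_k\|^4 .$$

The remainder is uniform over systems with given derivative bounds. Among such uniform estimates for rules that use the last two iterates, $27/4$ is optimal when $n\ge2$. For the choice (1.4), the estimate fails at $k=1$ with any constant in place of $27/4$.

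The closest earlier result to (1.7) that we know is the theorem of Asplund and Pták [1]. For a linear operator $A$ on an inner product space, it gives

$$\inf_\lambda\sup_{\|u\|=1}\|Au+\lambda u\|=\sup_{\|u\|=1}\inf_\lambda\|Au+\lambda u\|.$$

Thus, for a linear iteration, the best fixed step has the same worst case as exact line search. Inequality (1.7) is the counterpart for quadratic maps, where equality always holds in the plane but can fail from dimension three on. Dimension-free approximation by linear functionals also appears in Kalton's theory of almost linear maps [9], which we do not use. Our proof of (1.7) borrows the contact-point argument commonly used for Jung's theorem [8]. Its new ingredient is Lemma 3.3.

Section 2 describes the computable choice of $a_k$, and Section 3 proves the estimates. Section 4 works out two examples. Section 5 discusses the results, and Section 6 concludes.

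## 2. Description of the new method

The vector (1.4) is parallel to the previous step. If $d_k$ is orthogonal to that step, (1.5) is simply the classical iteration. Information about the other directions can be taken from the previous Jacobian. Put

$$s=x_k-x_{k-1},\qquad \Delta=J_k-J_{k-1},\qquad z=J_ks,\qquad w=\Delta s,$$

and define

$$a_k=\frac1{z^Tz}\left[\frac14J_k^T\left(w+\frac{z^Tw}{z^Tz}\,z\right)-\Delta^Tz\right]. \tag{2.1}$$

To motivate this formula, suppose that $F$ is itself a model (1.2) with vector $a$. To first order in $s$ we then have $\Delta=-(a^Ts)J_k-za^T$, and substituting this matrix in (2.1) returns $a$. Other formulas share this property. The weights in (2.1) are chosen to give the optimal constant in Theorem 3.6.

**Algorithm 2.1** Two-Jacobian rational method

*Step 0.* Choose $x_0$ and put $k=0$.

*Step 1.* Evaluate $F_k$. If $F_k=0$, stop.

*Step 2.* Evaluate $J_k$ and solve $J_k^TJ_kd_k=-J_k^TF_k$.

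*Step 3.* Take $a_k=0$ if $k=0$. Otherwise compute $a_k$ from (2.1).

*Step 4.* Compute $x_{k+1}$ from (1.5), increase $k$ by one, and return to Step 1.

The algorithm makes the same evaluations per step as the classical method. It also stores the previous Jacobian and forms four matrix–vector products, at a cost of $O(mn)$ operations.

## 3. Convergence analysis

The following hypotheses hold throughout this section.

**Assumption 3.1**

(1) *$F(x_*)=0$, and $J_*=J(x_*)$ has full column rank.*

(2) *$F$ is twice continuously differentiable on the ball $\|x-x_*\|\le\rho$. A constant $L$ bounds $\|J_*\|$, $\|J_*^+\|$, and both the norm and the Lipschitz constant of $F''$ on this ball.*

Unless stated otherwise, the constants in $O(\cdot)$ and the size of the neighborhoods of $x_*$ depend only on $\rho$ and $L$. We use the inner product $\langle u,v\rangle=(J_*u)^T(J_*v)$ and its norm $|u|=\|J_*u\|$. Unit vectors and orthogonality refer to this inner product. Put

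$$B(u,v)=\tfrac12J_*^+F''(x_*)[u,v],\qquad Q(u)=B(u,u),\qquad p(u)=\langle Q(u),u\rangle .$$

**Lemma 3.1** (Bernstein–Szegő inequality [3, Section 5.1]) *A real trigonometric polynomial $g$ of degree at most $N$ satisfies $g(\theta)^2+g'(\theta)^2/N^2\le\max g^2$ for all $\theta$.*

**Lemma 3.2** *Fix $M>0$, on which the constants in this lemma may also depend. Let $h=x-x_*\ne0$ be sufficiently small, $u=h/|h|$, and $t=1-c|h|$ with $|c|\le M$. Then $x+td(x)-x_*=O(|h|^2)$ and*

$$\frac{\|F(x+td(x))\|}{\|F(x)\|^2}=|Q(u)+cu|+O(|h|). \tag{3.1}$$

*The same conclusions hold for $t=1/(1-a^Td(x))$ with $\|a\|\le M$, with $a^Tu$ in place of $c$. Moreover,*

$$\frac{\varphi(x)}{\|F(x)\|^2}=|Q(u)-p(u)u|+O(|h|). \tag{3.2}$$

*Consequently,*

$$\alpha(a)=\max_{|u|=1}|Q(u)+(a^Tu)u|,\qquad \beta=\max_{|u|=1}|Q(u)-p(u)u|. \tag{3.3}$$

**Proof** Taylor's formula gives

$$0=F(x)-J(x)h+\tfrac12F''(x_*)[h,h]+O(|h|^3).$$

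Multiplying by $J(x)^+=J_*^++O(|h|)$ yields $d(x)=-h+Q(h)+O(|h|^3)$. Hence

$$x+td(x)-x_*=|h|^2\big(Q(u)+cu\big)+O(|h|^3).$$

Since $\|F(x_*+y)\|=|y|+O(|y|^2)$, we obtain (3.1). The next assertion follows from $1/(1-a^Td(x))=1-a^Th+O(|h|^2)$.

For $0\le t\le2$ we have $\|F(x+td(x))\|=|1-t|\,|h|+O(|h|^2)$, so a minimizer satisfies $1-t=O(|h|)$. We may therefore minimize (3.1) over $c$, which gives (3.2). Every unit vector occurs as $u$ arbitrarily close to $x_*$, and (3.3) follows. □

The next two lemmas hold for any homogeneous quadratic map $Q$ of a Euclidean space into itself, with $\beta$ defined by (3.3).

**Lemma 3.3** *Suppose that $|Q(x)|\le|x|^2$ for all $x$. Let $u\ne v$ be unit vectors with $|Q(u)|=|Q(v)|=1$, $p(u)>0$ and $p(v)>0$. Put $D=|u-v|^2$ and $E=|Q(u)-Q(v)|^2$. Then $u,v$ are linearly independent and*

$$D\,(3-4\beta^2+\beta^2E)\le2E. \tag{3.4}$$

*If $\beta<1$, then $\pm u,\pm v$ are the only unit vectors in their span at which $|Q|=1$.*

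**Proof** Since $p$ is odd, $v\ne-u$, so $u,v$ are independent. The quartic form

$$\psi(\sigma,\tau)=|\sigma u+\tau v|^4-|Q(\sigma u+\tau v)|^2$$

is nonnegative and vanishes at $(1,0)$ and $(0,1)$. Both zeros must be multiple, so $\psi=\kappa\sigma^2\tau^2$ with $\kappa\ge0$. The vanishing of the coefficients of $\sigma^3\tau$ and $\sigma\tau^3$ says that

$$\langle B(u,v),Q(u)\rangle=\langle B(u,v),Q(v)\rangle=\langle u,v\rangle. \tag{3.5}$$

Consider the arc of unit vectors $x=\sigma u-\tau v$ with $\sigma,\tau\ge0$. On this arc,

$$1=(\sigma-\tau)^2+\sigma\tau D,\qquad |Q(x)|^2=1-\kappa\sigma^2\tau^2 .$$

Thus $\sigma\tau$ is largest, and $|Q|$ is smallest, at the midpoint $(u-v)/\sqrt D$. Since $p(u)>0>p(-v)$, the arc contains a point where $p=0$, and there $|Q|\le\beta$. Therefore

$$|Q(u-v)|\le\beta D. \tag{3.6}$$

If $\beta<1$, this also forces $\kappa>0$, which proves the last assertion.

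Put $q=Q(u)+Q(v)$, so that $|q|^2=4-E$. By (3.5),

$$\langle Q(u-v),q\rangle=|q|^2-4\langle u,v\rangle=2D-E.$$

Together with (3.6), this gives

$$2D-E\le D\beta|q|\le\tfrac12D\left(1+\beta^2(4-E)\right),$$

which rearranges to (3.4). □

**Lemma 3.4** *For a unit vector $u$, define the linear functional*

$$b_u(v)=2\langle B(u,v),u\rangle-\tfrac12\langle Q(u),v\rangle-\tfrac12p(u)\langle u,v\rangle .$$

*Then $(p(v)-b_u(v))^2\le\frac{27}4\beta^2$ for every unit vector $v$.*

**Proof** Since $b_u(u)=p(u)$, the case $v=\pm u$ is trivial. Otherwise, write $v=cu+su'$, where $u'$ is a unit vector orthogonal to $u$, $c=\cos\theta$ and $s=\sin\theta$. Letting $\theta$ vary, we have

$$\langle Q(v),u\rangle=A_0c^2+A_1cs+A_2s^2,\qquad \langle Q(v),u'\rangle=C_0c^2+C_1cs+C_2s^2$$

with constant coefficients. The function

$$g(\theta)=\langle Q(v),-su+cu'\rangle=g_0c^3+g_1c^2s+g_2cs^2+g_3s^3$$

has $g_0=C_0$, $g_1=C_1-A_0$, $g_2=C_2-A_1$ and $g_3=-A_2$. It satisfies $|g|\le\beta$, because $-su+cu'$ is a unit vector orthogonal to $v$. Also,

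$$p(v)=A_0c^3+(A_1+C_0)c^2s+(A_2+C_1)cs^2+C_2s^3,$$

$$b_u(v)=\left(A_0c+(A_1-\tfrac12C_0)s\right)(c^2+s^2).$$

Subtracting gives

$$p(v)-b_u(v)=\tfrac12(g_0+2g_2)s^3+\tfrac32g_0c^2s+\left[\tfrac14(g_1+2g_3)+\tfrac34(g_1-2g_3)\right]cs^2. \tag{3.7}$$

Let $\theta_0=\arccos(1/\sqrt3)$. Direct calculation shows that

$$g(\pm\theta_0)=\frac{(g_0+2g_2)\pm\sqrt2\,(g_1+2g_3)}{\sqrt{27}},\qquad 
\frac{g'(\pm\theta_0)}3=-\frac{(g_1-2g_3)\pm\sqrt2\,g_0}{\sqrt{27}}.$$

Apply Lemma 3.1 with $N=3$ at both points and average. We get

$$(g_0+2g_2)^2+2g_0^2+2(g_1+2g_3)^2+(g_1-2g_3)^2\le27\beta^2 .$$

By (3.7) and the Cauchy–Schwarz inequality,

$$(p(v)-b_u(v))^2\le\tfrac{27}4\beta^2\left(s^6+\tfrac92c^4s^2+\tfrac{19}8c^2s^4\right).$$

The last factor is at most $1$, since

$$(c^2+s^2)^3-\left(s^6+\tfrac92c^4s^2+\tfrac{19}8c^2s^4\right)=c^2\left[\left(c^2-\tfrac34s^2\right)^2+\tfrac1{16}s^4\right]\ge0 .\qquad\square$$

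We now treat the best fixed vector.

**Theorem 3.5** *Let Assumption 3.1 hold and let $n\ge2$. Then $\alpha$ attains its minimum, and*

$$\beta\le\min_a\alpha(a)\le\sqrt{2-\frac2n}\;\beta .$$

*For every $n\ge2$, there is a quadratic system with $\beta>0$ for which the right inequality is an equality.*

**Proof** The left inequality follows from (3.3). By the same formula, $\alpha$ is continuous and tends to infinity with $\|a\|$, so it has a minimizer $a_*$. We may suppose that $\alpha(a_*)>0$.

Replacing $Q(x)$ by $Q(x)+(a_*^Tx)x$ does not change $\beta$. After this replacement and a rescaling of $Q$, we have

$$\min_a\alpha(a)=\alpha(0)=\max_{|u|=1}|Q(u)|=1.$$

Assume, for a contradiction, that

$$\beta^2\left(2-\tfrac2n\right)<1. \tag{3.8}$$

In particular, $\beta<1$. On the set $S=\{u:|u|=|Q(u)|=1\}$ we have $p^2\ge1-\beta^2>0$. Hence $S_+=\{u\in S:p(u)>0\}$ is compact, and $S=S_+\cup(-S_+)$.

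We claim that $0$ lies in the convex hull of $S_+$. Otherwise, some $a$ has $a^Tu<0$ on $S_+$. Then $p(u)a^Tu$ is negative and bounded away from zero on an open neighborhood of $S$ in the sphere. Outside that neighborhood, $|Q|$ is bounded away from $1$. For small $\epsilon>0$, it follows that

$$|Q(u)+\epsilon(a^Tu)u|^2=|Q(u)|^2+2\epsilon p(u)a^Tu+\epsilon^2(a^Tu)^2<1$$

on the whole sphere. This contradicts $\min\alpha=1$ and proves the claim.

By Carathéodory's theorem, there are distinct $u_1,\dots,u_N\in S_+$, with $2\le N\le n+1$, and weights $\lambda_i>0$ such that

$$\sum_i\lambda_i=1,\qquad\sum_i\lambda_iu_i=0 .$$

If $n=2$, the last assertion of Lemma 3.3 gives $N=2$. This contradicts the independence of $u_1$ and $u_2$.

Let $n\ge3$. Then (3.8) gives $3-4\beta^2>0$, so

$$\omega(E)=\frac{2E}{3-4\beta^2+\beta^2E}$$

is increasing and concave on $[0,\infty)$. For $i\ne j$, put $D_{ij}=|u_i-u_j|^2$ and $E_{ij}=|Q(u_i)-Q(u_j)|^2$. Lemma 3.3 says that $D_{ij}\le\omega(E_{ij})$.

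Average over the ordered pairs $i\ne j$ with weights $\lambda_i\lambda_j/\Lambda$, where

$$0<\Lambda=1-\sum_i\lambda_i^2\le\frac n{n+1}.$$

All $u_i$ and $Q(u_i)$ are unit vectors, so the averages are

$$\bar D=\frac2\Lambda\ge2+\frac2n,\qquad \bar E=\frac{2-2\left|\sum_i\lambda_iQ(u_i)\right|^2}{\Lambda}\le\bar D .$$

Jensen's inequality gives $\bar D\le\omega(\bar E)\le\omega(\bar D)$. Hence $3-4\beta^2+\beta^2\bar D\le2$, that is,

$$1\le\beta^2(4-\bar D)\le\beta^2\left(2-\tfrac2n\right).$$

This contradicts (3.8) and proves the right inequality. Equality is shown in Example 4.1. □

The next theorem concerns the computable vector (2.1).

**Theorem 3.6** *Let Assumption 3.1 hold. There are $\varepsilon,C>0$, depending only on $\rho$ and $L$, with the following property. If $\|x_0-x_*\|\le\varepsilon$, then Algorithm 2.1 is well defined and either stops at $x_*$ or converges to $x_*$ q-quadratically. Every step with $k\ge1$ satisfies*

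$$\|F_{k+1}\|^2-\varphi(x_k)^2\le\left(\frac{27}4\beta^2+C\|F_{k-1}\|\right)\|F_k\|^4 \tag{3.9}$$

*and*

$$\|F_{k+1}\|\le\left(\frac{\sqrt{31}}2\beta+C\|F_{k-1}\|\right)\|F_k\|^2. \tag{3.10}$$

**Proof** Write $h_k=x_k-x_*$. Suppose that $x_{k-1}\ne x_k$ and that $r=\max(|h_{k-1}|,|h_k|)$ is small. With the notation of Section 2 and $u=s/|s|$, we have

$$\frac z{|s|}=J_*u+O(r),\qquad 
\frac\Delta{|s|}=\int_0^1F''(x_{k-1}+\tau s)[u,\cdot]\,d\tau=F''(x_*)[u,\cdot]+O(r).$$

The definition of $B$ gives $(J_*v)^TF''(x_*)[u,u']=2\langle B(u,u'),v\rangle$ for all $u',v$. Substitution in (2.1) yields

$$a_k^Tv=-b_u(v)+O(r)\qquad\text{for all }|v|=1. \tag{3.11}$$

In particular, $a_k$ is uniformly bounded. By Lemma 3.2, the step is well defined and $|h_{k+1}|\le C_1|h_k|^2$. The same holds for $k=0$. For small $\varepsilon$, induction gives $|h_{k+1}|\le|h_k|/2$. The iterates therefore remain distinct and close to $x_*$, the convergence statement follows, and $r=|h_{k-1}|=O(\|F_{k-1}\|)$.

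Now take $v=h_k/|h_k|$. By Lemma 3.2 and (3.11),

$$\frac{\|F_{k+1}\|}{\|F_k\|^2}=|Q(v)-b_u(v)v|+O(r),\qquad 
\frac{\varphi(x_k)}{\|F_k\|^2}=|Q(v)-p(v)v|+O(r).$$

The vector $Q(v)-p(v)v$ is orthogonal to $v$, so

$$|Q(v)-b_u(v)v|^2=|Q(v)-p(v)v|^2+(p(v)-b_u(v))^2 .$$

By Lemma 3.4, the second term on the right is at most $\frac{27}4\beta^2$, which proves (3.9). The first term is at most $\beta^2$, which then proves (3.10). □

**Corollary 3.7** *If $\beta=0$ in Theorem 3.6, then the R-order of Algorithm 2.1 is at least $1+\sqrt2$.*

**Proof** Suppose that the algorithm does not stop. The numbers $l_k=-\log(\sqrt C\|F_k\|)$ are eventually positive, and (3.10) gives $l_{k+1}\ge2l_k+l_{k-1}$. Hence they grow at least like a positive multiple of $(1+\sqrt2)^k$. □

For $n=1$ we always have $\beta=0$, and this order is familiar from scalar methods with memory [12]. We next show that the constant in (3.9) cannot be improved.

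**Theorem 3.8** *Let $n\ge2$ and $K<3\sqrt3/2$. Consider any rule that computes a step length $t_1$ from $x_0,F_0,J_0,x_1,F_1,J_1$, where $x_1=x_0+d_0$. For every $\varepsilon>0$, there are a quadratic system $F:\mathbb R^n\to\mathbb R^n$ and a point $x_0$ such that Assumption 3.1 holds with $\rho=1$ and $L=3$, $\beta\ge1/3$, $\|x_0-x_*\|\le\varepsilon$, and*

$$\varphi(x_1)=0,\qquad\|F(x_1+t_1d_1)\|>K\beta\|F_1\|^2 .$$

*Hence no such rule satisfies (3.9) with a constant below $27/4$ and with $\varepsilon,C$ depending only on $n,\rho,L$.*

**Proof** Write $x=(\xi_1,\dots,\xi_n)^T$, and let $\mathbf e_i$ be the coordinate vectors. For small $r>0$, put

$$\eta=r^3,\qquad\ell(x)=\xi_2+r^2\xi_1-\eta,\qquad F^\pm(x)=x+\left(r\xi_1^2\pm\ell(x)^2\right)\mathbf e_2 .$$

The two systems have the same values and Jacobians on the hyperplane $\ell=0$.

The point $x_0=r\mathbf e_1$ lies on this hyperplane. Its Gauss–Newton step is $d_0=-r\mathbf e_1+\eta\mathbf e_2$, so $x_1=\eta\mathbf e_2$ lies on it too. The rule therefore returns the same $t_1$ for both systems. We have $F_1=\eta\mathbf e_2$, $J_1=I$ and $d_1=-\eta\mathbf e_2$, so

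$$F^\pm(x_1+td_1)=\left((1-t)\eta\pm t^2\eta^2\right)\mathbf e_2 . \tag{3.12}$$

For $\eta<1/4$, the scalar factor changes sign on $[0,2]$. Thus $\varphi(x_1)=0$, and each system has a root $x_*^\pm$ on this segment, with $\|x_*^\pm\|\le4\eta^2$.

As $r\to0$, the systems tend to $x\pm\xi_2^2\mathbf e_2$ and their Jacobians at these roots tend to $I$. So Assumption 3.1 holds with $\rho=1$ and $L=3$ for small $r$. By (3.3),

$$\beta^\pm\to\max_{|\tau|\le1}\tau^2\sqrt{1-\tau^2}=\frac2{3\sqrt3}>\frac13 .$$

Finally, $1-t^2\le2|1-t|$ for every real $t$. Hence (3.12) gives

$$\max_\pm\|F^\pm(x_1+t_1d_1)\|=|1-t_1|\eta+t_1^2\eta^2\ge\eta^2=\|F_1\|^2 .$$

Since $K\beta^\pm<1$ for small $r$, one of the two systems has the stated properties. The last assertion follows because $\|F_0\|=O(r)$ while $\beta\ge1/3$. □

## 4. Examples

Both examples are computed exactly. In each of them $x_*=0$ and $|\cdot|=\|\cdot\|$.

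**Example 4.1** This example gives equality in Theorem 3.5. Let $n\ge2$, and identify $\mathbb R^n$ isometrically with $V=\{x\in\mathbb R^{n+1}:\sum_i\xi_i=0\}$. On $V$, consider the $n+1$ equations

$$\xi_i+\xi_i^2=0,\qquad i=1,\dots,n+1 .$$

Then $Q(x)$ is the orthogonal projection of $(\xi_i^2)_i$ onto $V$. The square system $x+Q(x)=0$ has the same constants.

Let $x\in V$ be a unit vector, and put $c=(\xi_{\max}+\xi_{\min})/2$. For every $i$,

$$(\xi_i-c)^2\le\tfrac14(\xi_{\max}-\xi_{\min})^2\le\tfrac12(\xi_{\max}^2+\xi_{\min}^2)\le\tfrac12 .$$

The coordinates of $(\xi_i^2-c\xi_i)_i$ sum to $1$, so

$$|Q(x)-cx|^2=\sum_i\xi_i^2(\xi_i-c)^2-\frac1{n+1}\le\frac{n-1}{2(n+1)} .$$

Hence $\beta^2\le(n-1)/(2(n+1))$.

Let $\mathbf 1=(1,\dots,1)^T$. The unit vectors $v_i=\sqrt{(n+1)/n}\,\big(\mathbf e_i-\mathbf 1/(n+1)\big)$ are the vertices of a regular simplex in $V$, and

$$Q(v_i)=\frac{n-1}{\sqrt{n(n+1)}}\,v_i,\qquad\sum_iv_i=0 .$$

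For any $a$, at least one vertex has $a^Tv_i\ge0$. Therefore

$$\alpha(a)\ge\frac{n-1}{\sqrt{n(n+1)}}=\sqrt{2-\frac2n}\,\sqrt{\frac{n-1}{2(n+1)}}\ge\sqrt{2-\frac2n}\;\beta .$$

Together with the upper bound in Theorem 3.5, this gives equality and $\beta>0$.

**Example 4.2** This example separates the choices (1.4) and (2.1). For fixed $\delta>0$, let

$$F(x)=\left(\xi_1+\xi_1\xi_2,\ \ \xi_2+\xi_2^2+\delta\xi_1^2\right)^T .$$

Here $Q(x)=\xi_2x+\delta\xi_1^2\mathbf e_2$. By (3.3), $\beta=\delta=\alpha(-\mathbf e_2)$, while $\alpha(0)\ge1$.

Take $x_0=r\mathbf e_1$ and $x_1=x_0+d_0=\delta r^2\mathbf e_2+O(r^3)$. As $r\to0^+$, the direction of $x_1$ tends to $\mathbf e_2$, and that of $s=x_1-x_0$ tends to $-\mathbf e_1$. Since $Q(\mathbf e_2)=\mathbf e_2$, Lemma 3.2 gives, for bounded $a_1$,

$$\frac{\|F_2\|}{\|F_1\|^2}=|1+a_1^T\mathbf e_2|+o(1).$$

In (1.4), $y-J_1s=O(\|s\|^2)$ and $\|y\|/\|s\|\to1$. Thus $a_1$ is bounded and parallel to $s$, so $a_1^T\mathbf e_2\to0$. For (2.1), formula (3.11) gives $a_1^T\mathbf e_2\to-1+\delta/2$. Table 1 collects the resulting limits, with the last row taken from (3.2).

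**Table 1.** The step from $x_1$ in Example 4.2, where $\beta=\delta$.

| Method | Limit of $\Vert F_2\Vert/\Vert F_1\Vert^2$ |
|---|---|
| Classical Gauss–Newton | $1$ |
| NGNL, formula (1.4) | $1$ |
| Algorithm 2.1 | $\delta/2$ |
| Exact line search | $0$ |

Since $\delta$ is arbitrary, neither the classical method nor NGNL satisfies (3.9) or (3.10) at $k=1$ with any universal constant in front of $\beta^2$ or $\beta$.

## 5. Results and discussion

1. The number $2\beta$ is the largest geodesic curvature, at the root, of the curves $\tau\mapsto F(x_*+\tau u)$ on the surface parametrized by $F$. In the language of Bates and Watts [2], $2\alpha(0)$ is the largest parameter-effects curvature, without their statistical scaling. The substitution $h\mapsto h/(1-a^Th)$ replaces $Q(h)$ by $Q(h)+(a^Th)h$. Theorem 3.5 thus says that a projective change of variables reduces the parameter-effects curvature at the root to at most $\sqrt{2-2/n}$ times the geodesic curvature.

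2. Multiplying $F$ by a smooth scalar function equal to $1$ at $x_*$ also adds a term $(a^Th)h$ to $Q$. Such factors and projective substitutions can make the classical constant arbitrarily large. They do not change the leading constants in (3.9) and (3.10).

3. The loss in Example 4.1 is not peculiar to the rational model. By (3.1), any step-length function $t(x)$ that is differentiable at $x_*$, with $t(x_*)=1$, has error constant $\alpha(-\nabla t(x_*))$. So $\sqrt{2-2/n}$ is also the exact worst-case cost of requiring a differentiable step length.

4. The estimates are local, concern zero-residual problems, and compare single steps taken from the same point. They do not compare the iteration counts of complete runs.

## 6. Conclusion

At a root with full column rank, the best fixed vector in the rational model has the same worst-case one-step constant as exact line search for two unknowns. For $n\ge2$ unknowns it loses at most the sharp factor $\sqrt{2-2/n}$. A vector computed from two consecutive Jacobians also stays within a dimension-free factor. Its excess over the line search minimum has the smallest uniform leading constant available to a two-point rule.

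Two questions remain. For the residual estimate (3.10), as opposed to the excess (3.9), we have only shown that the best two-point factor lies between $3\sqrt3/2\approx2.598$ and $\sqrt{31}/2\approx2.784$. It would also be of interest to find the analogue of Theorem 3.5 for homogeneous maps of higher degree.
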